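# Short Solution Formulas for a Class of Quaternion Matrix Equations: Recovery from Low-Rank Solutions and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the quaternion equation $\sum_{l=1}^uA_lXB_l+\sum_{s=1}^vC_sX^TD_s=F$ has a $(P,Q)$-reflexive solution given by a short formula $X=\sum M_jFN_j+\sum M_j'F^TN_j'$.

First, let the coefficients be arbitrary. Suppose that every rank-one $F$ has some reflexive approximate solution of rank at most $r$ with relative residual at most $\varepsilon>0$. We prove that one formula then attains root-mean-square relative residual at most $69\varepsilon$. Its length is polynomial in $r$, $u+v$ and the logarithm of the matrix size. No uniqueness or conditioning is assumed. A randomized algorithm finds such a formula from similarly few calls to any low-rank solver, losing a factor $O((u+v)r)$ in the residual. These results also hold for real and complex equations.

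Second, let the coefficients and the trace-free reflections $P,Q$ be generic, let $X$ be $n\times n$ and $F$ be $p\times p$, and let $u+4v\ge3$. For a fixed ratio $n/p$, exact formulas of bounded length exist for all large $p$ if and only if $n/p>u+4v$. Otherwise no expression of bounded length in sums, products, transposes and Moore–Penrose inverses solves the equation for all $F$.

## 1. Introduction and Notations

Linear matrix equations are usually solved either by an explicit formula or by iteration. For example, Baksalary and Kala [1] solved $AXB+CYD=E$ in terms of generalized inverses, and Wang et al. [2] obtained formulas of this kind for a quaternion system. For the general equation

$$L(X):=\sum_{l=1}^uA_lXB_l+\sum_{s=1}^vC_sX^TD_s=F,\tag{1}$$

Xie et al. [3] proposed a gradient iteration. Li and Wang [4] treated (1) over the quaternions under the constraint $X=PXQ$, where $P$ and $Q$ are reflections, that is, Hermitian unitary matrices. We call such an $X$ *reflexive*. For a consistent equation with a $p\times q$ right-hand side, their algorithm terminates within $4pq$ steps.

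Iteration can be avoided or greatly shortened if one has a short formula

$$M(F)=\sum_jM_jFN_j+\sum_jM_j'F^TN_j'\tag{2}$$

with $L(M(F))$ equal or close to $F$. Grasedyck [5] constructed approximate formulas for Sylvester-type operators and deduced that low-rank right-hand sides have low-rank approximate solutions. Benner and Breiten [6] and Jarlebring et al. [7] extended the conclusion to structured multiterm equations. Oseledets et al. [8] found structured operators with exact inverses of bounded length. Giraldi et al. [9] and Voet [10] computed short formulas as preconditioners by alternating minimization. Low-rank solvers form a separate line of work; see [11] for a recent one.

A short formula produces low-rank solutions. The closest result known to us in the other direction is the decomposition of Efremenko et al. [12]. It describes *linear* maps that send rank-one matrices to matrices of *exactly* bounded rank. However, a low-rank solver is nonlinear and controls only a residual. To our knowledge, it has also not been determined which equations (1) admit exact formulas of bounded length. We therefore study two problems.

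**Problem 1.** Let $A_l,C_s\in\mathbb H^{p\times n}$, $B_l,D_s\in\mathbb H^{n\times q}$ and reflections $P,Q\in\mathbb H^{n\times n}$ be given. Assume that rank-one right-hand sides have low-rank reflexive approximate solutions. Find a short formula (2) that serves all right-hand sides.

**Problem 2.** For generic data with $p=q$, determine the sizes for which (1) has an exact reflexive solution formula of bounded length.

Theorem 10 solves Problem 1. When $u+v$ is fixed and the ranks are polylogarithmic, polylogarithmically many rank-one solves suffice, whatever the condition number.

Theorem 16 solves Problem 2 for trace-free reflections when $u+4v\ge3$, and for $P=Q=I$ when $u+v\ge5$. In the first case the threshold is $n/p=u+4v$. Thus a transposed term costs as much as four ordinary terms.

Throughout, $e_0=1,e_1,e_2,e_3$ are the quaternion units, and $X=\sum_\gamma X_\gamma e_\gamma$ with real $X_\gamma$. The symbols $X^H$, $X^+$ and $\|X\|$ denote the conjugate transpose, the Moore–Penrose inverse and the Frobenius norm. We write $\preceq$ for the semidefinite order and put

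$$k=u+4v,\qquad N=n+p+q,\qquad \Pi(X)=\tfrac12(X+PXQ).$$

Operation counts refer to exact arithmetic, and a singular value decomposition is charged cubic cost.

## 2. Preliminaries

We begin with the two objects to be compared.

**Definition 3.** Let $1\le r\le n$ and $\varepsilon>0$. An *$(r,\varepsilon)$-solver* is any rule that assigns to each rank-one $F$ a reflexive $X$ with $\operatorname{rank}X\le r$ and $\|L(X)-F\|\le\varepsilon\|F\|$.

A *formula of length $R$* is a map (2) with $R$ terms in total, all of whose values are reflexive. Its residual is

$$\operatorname{res}(M)=\Big(\frac1{4pq}\sum_E\|L(M(E))-E\|^2\Big)^{1/2},$$

where $E$ runs over any orthonormal basis of the real space $\mathbb H^{p\times q}$. The formula is *exact* if $\operatorname{res}(M)=0$.

The real analogue of this residual is, up to normalization, the objective minimized in [10]. For every $F$ we have

$$\|L(M(F))-F\|\le2\sqrt{pq}\,\operatorname{res}(M)\,\|F\|.\tag{3}$$

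We use the real representation $\phi:\mathbb H^{a\times b}\to\mathbb R^{4a\times4b}$. It is real-linear and multiplicative, and $\|\phi(X)\|=2\|X\|$ [4]. Checking on the four units gives

$$X^T=-\frac12\sum_{\mu=0}^3e_\mu X^He_\mu,\qquad X_\gamma=\frac14\sum_{\mu=0}^3\bar e_\mu\bar e_\gamma Xe_\mu.\tag{4}$$

Suppose that maps $M_0,\dots,M_3$ on real matrices each have the form (2) with $R$ terms. By the second identity, $F\mapsto\sum_\gamma M_\gamma(F_\gamma)$ has the form (2) with $16R$ terms.

By the first identity, for $x,y\in\mathbb H^n$,

$$L(xy^H)=\sum_{c=1}^u(G_cx)(H_cy)^H+\sum_{c=u+1}^k(H_cy)(G_cx)^H.\tag{5}$$

Here $(G_c,H_c)$ runs over the pairs $(A_l,B_l^H)$ in the first sum and over $(D_s^H\bar e_\mu,-\frac12C_se_\mu)$ in the second.

For any real basis $q_0,\dots,q_3$ of $\mathbb H$, the $4\times4$ quaternion matrix with entries

$$J_{\nu\mu}=e_\mu q_\nu\tag{6}$$

is invertible. Indeed, $Jx=0$ means that $\sum_\mu e_\mu hx_\mu=0$ for all $h\in\mathbb H$. This forces $x=0$, because the sixteen maps $h\mapsto e_\mu he_\nu$ are linearly independent over $\mathbb R$.

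**Lemma 4.** *Let $r=\operatorname{rank}X$ and $r'=\operatorname{rank}X^T$. Let $\rho$ and $\rho'$ be the ranks of the real matrices $[X_0,\dots,X_3]$ and $[X_0^T,\dots,X_3^T]$. Then $r\le\rho,\rho'\le4r$, and*

$$r/4\le r'\le4r,\qquad \rho+\rho'\le\min\{4r+r',\ r+4r'\}.$$

*Proof.* Take a rank factorization $X=YW$. Since also $Y=XW^+$, the real matrix $S=[Y_0,\dots,Y_3]$ has rank $\rho$. Likewise $T=[W_0^T,\dots,W_3^T]$ has rank $\rho'$. Both have $4r$ columns, and $X$ factors through $S$ and $T^T$. This gives the first claim.

With $q_\nu=e_\nu$ in (6), we have $X^T=T(J\otimes I_r)S^T$. Hence $r'\le4r$, and Sylvester's rank inequality gives $r'\ge\rho+\rho'-4r$. Exchanging $X$ and $X^T$ gives the remaining inequalities. $\square$

Finally, we recall two facts from real algebraic geometry.

**Lemma 5** (see [13, Theorem 6.2.1]). *Any $m$ real polynomials of degree at most $D\ge1$ in $s\ge2$ variables realize at most $(50Dm)^s$ sign vectors in $\{-1,0,1\}^m$.*

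**Lemma 6** (see [14]). *Let $\mathcal D$ be a semialgebraic manifold, and let $(\mathcal D_\tau)_{\tau\in\mathcal T}$ be a semialgebraic family of subsets of $\mathcal D$. If every nonempty $\mathcal D_\tau$ has codimension greater than $\dim\mathcal T$, then $\bigcup_\tau\mathcal D_\tau$ has measure zero.*

## 3. An Algorithm for Solving Problem 1

In this section we turn a solver into a formula. One solution for a random right-hand side provides two small Gram matrices. A linear least squares problem weighted by their inverses then gives a formula that is valid outside a few row and column directions.

Fix $\gamma\in\{0,1,2,3\}$. Consider tuples $w=(U,V,x,y)$ with $U,V\in\mathbb H^{n\times r}$, $x\in\mathbb R^p$ and $y\in\mathbb R^q$. By (5), the matrix $L(\Pi(UV^H))-e_\gamma xy^T$ is a sum of $2kr+1$ products of a column and a row, each real-linear in $w$.

Put $K=8kr+4$. Applying $\phi$, we obtain real-linear maps $a(w)\in\mathbb R^{4p\times K}$ and $b(w)\in\mathbb R^{K\times4q}$ with

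$$a(w)b(w)=\tfrac12\phi\big(L(\Pi(UV^H))-e_\gamma xy^T\big).\tag{7}$$

Define $\Phi(w,w')=\Pi(UV'^H+U'V^H)$. Polarizing (7) gives

$$\|L(\Phi(w,w'))-e_\gamma(xy'^T+x'y^T)\|=\|a(w)b(w')+a(w')b(w)\|.\tag{8}$$

With $D=8N^2$ and $\pi_0=1/(16N)$, set

$$t=4K(K+1)\ln(150D^5)+12\ln(3/\pi_0)+1.\tag{9}$$

Thus $t=O(k^2r^2\log N)$.

*Algorithm 7.* The algorithm uses a subroutine $\mathrm{Learn}(\mathcal X_0,\mathcal Y_0)$, where $\mathcal X_0\subseteq\mathbb R^p$ and $\mathcal Y_0\subseteq\mathbb R^q$ are nonzero subspaces. Let $\mathcal W$ be the space of tuples $w$ with $x\in\mathcal X_0$ and $y\in\mathcal Y_0$. Put $\zeta w=(x,y)\in\mathcal X_0\oplus\mathcal Y_0$.

- **(L1)** Draw a standard Gaussian vector $(x_0,y_0)\in\mathcal X_0\oplus\mathcal Y_0$. Call the solver on $e_\gamma x_0y_0^T$ and factor its answer as $U_0V_0^H$. Put $w_0=(U_0,V_0,x_0,y_0)$.

- **(L2)** Put $\alpha=a(w_0)^Ta(w_0)+\delta I$ and $\beta=b(w_0)b(w_0)^T+\delta I$. By (7), we can choose $\delta>0$ so that
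$$\operatorname{tr}(\alpha\beta)\le2\varepsilon^2\|x_0\|^2\|y_0\|^2.\tag{10}$$

- **(L3)** Compute a linear map $\psi$ such that, for each $z\in\mathcal X_0\oplus\mathcal Y_0$, the tuple $w=\psi z$ minimizes over $\mathcal W$ the quantity
$$\frac tK\operatorname{tr}\big(\alpha^{-1}a(w)^Ta(w)\big)+\frac tK\operatorname{tr}\big(\beta^{-1}b(w)b(w)^T\big)+\|\zeta w-z\|^2.$$

- **(L4)** Let $\mathcal Z_0$ be spanned by the right singular vectors of $I-\zeta\psi$ with singular values at most $1/2$. Report failure if its codimension exceeds $20t$. Otherwise put $\mathcal Z=\zeta\psi\mathcal Z_0$ and $\sigma=\psi\,(\zeta\psi|_{\mathcal Z_0})^{-1}$. Return $w_0$, $\sigma$, $\mathcal X=\mathcal Z\cap\mathcal X_0$ and $\mathcal Y=\mathcal Z\cap\mathcal Y_0$.

For each $\gamma$, define a linear map $M_\gamma$ on $\mathbb R^{p\times q}$ by prescribing it on mutually orthogonal blocks.

(1) Run $\mathrm{Learn}(\mathbb R^p,\mathbb R^q)$, and call the returned subspaces $\mathcal X_1,\mathcal Y_1$. Set $M_\gamma(xy^T)=\Phi(\sigma x,\sigma y)$ for $x\in\mathcal X_1$, $y\in\mathcal Y_1$.

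(2) For each $f$ in an orthonormal basis of $\mathcal X_1^\perp$, run $\mathrm{Learn}(\mathbb Rf,\mathbb R^q)$. Set $M_\gamma(x_0y^T)=\Phi(w_0,\sigma y)$ for $y\in\mathcal Y$.

(3) If $\mathcal X_1\ne0$, then for each $g$ in an orthonormal basis of $\mathcal Y_1^\perp$, run $\mathrm{Learn}(\mathcal X_1,\mathbb Rg)$. Set $M_\gamma(xy_0^T)=\Phi(\sigma x,w_0)$ for $x\in\mathcal X$.

(4) The orthogonal complement of these blocks has an orthonormal basis of at most $800t^2$ rank-one matrices $E$. Let $M_\gamma(E)$ be the solver's answer for $e_\gamma E$.

The output is $M(F)=\sum_\gamma M_\gamma(F_\gamma)$.

The weights in (L3) depend on the random vector in an uncontrolled way. We therefore need an estimate that holds for all weights at once.

In the next two lemmas, $\mathcal W$ is any real vector space of dimension at most $D$, and $\zeta:\mathcal W\to\mathbb R^d$ is linear and onto. The maps $a,b$ are linear, $a(w)$ has $K$ columns, and $b(w)$ has $K$ rows. For a pair $\Theta=(\Theta_1,\Theta_2)$ of positive definite $K\times K$ matrices, define the symmetric matrix $H_\Theta$ by

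$$z^TH_\Theta z=\min_{w}\Big\{\operatorname{tr}\big(\Theta_1a(w)^Ta(w)\big)+\operatorname{tr}\big(\Theta_2b(w)b(w)^T\big)+\|\zeta w-z\|^2\Big\}.$$

Taking $w=0$ shows that $0\preceq H_\Theta\preceq I$. The first lemma combines the usual tail bound for the Gaussian trace estimator [15] with a count of sign vectors.

**Lemma 8.** *With probability at least $1-\pi_0$, a standard Gaussian vector $z_0\in\mathbb R^d$ satisfies*

$$\operatorname{tr}H_\Theta\le2z_0^TH_\Theta z_0+t\quad\text{for all }\Theta.\tag{11}$$

*Proof.* We may factor out the common kernel of $a$, $b$ and $\zeta$. Then $H_\Theta=I-\zeta S_\Theta^{-1}\zeta^T$, where $S_\Theta$ is positive definite and affine in $\Theta$.

Consider the functions

$$\det S_\Theta\cdot\big((H_\Theta)_{ij}-h/d^2\big),\qquad h\in\mathbb Z,\quad|h|\le d^2.$$

These are at most $3D^4$ polynomials of degree at most $D$ in $K(K+1)$ variables. Choose one matrix $H_\Theta$ for each sign vector that occurs. By Lemma 5, this gives a set $\mathcal H$ with $|\mathcal H|\le(150D^5)^{K(K+1)}$.

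Every $H_\Theta$ is entrywise within $d^{-2}$ of some $H\in\mathcal H$. For this $H$,

$$|\operatorname{tr}(H_\Theta-H)|\le1,\qquad|z_0^T(H_\Theta-H)z_0|\le\|z_0\|^2/d.$$

Since $\ln(1+\lambda)\ge\lambda/2$ on $[0,1]$, each $H\in\mathcal H$ satisfies

$$\mathbb E\exp\big(\tfrac14\operatorname{tr}H-\tfrac12z_0^THz_0\big)=e^{\operatorname{tr}H/4}\det(I+H)^{-1/2}\le1.$$

So, except with probability $\pi_0/2$, all $H\in\mathcal H$ satisfy $\operatorname{tr}H\le2z_0^THz_0+4\ln(2|\mathcal H|/\pi_0)$.

Moreover, $\mathbb E\exp(\|z_0\|^2/(4d))\le\sqrt2$. Hence $\|z_0\|^2/d\le4\ln(3/\pi_0)$, except with probability $\pi_0/2$. Combining these bounds gives (11). $\square$

**Lemma 9.** *Suppose that $z_0$ satisfies (11) and that $\zeta w_0=z_0$. Let $\alpha\succeq a(w_0)^Ta(w_0)$ and $\beta\succeq b(w_0)b(w_0)^T$ be positive definite. Then there are a subspace $\mathcal Z\subseteq\mathbb R^d$ of codimension at most $20t$ and a linear map $\sigma:\mathcal Z\to\mathcal W$ with $\zeta\sigma=\mathrm{id}$ such that*

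$$\sum_ia(\sigma z_i)^Ta(\sigma z_i)\preceq4c\,\alpha,\qquad\sum_ib(\sigma z_i)b(\sigma z_i)^T\preceq4c\,\beta\tag{12}$$

*for every orthonormal system $(z_i)$ in $\mathcal Z$, with $c=3$. Steps (L3) and (L4) produce such a pair with $c=5K$.*

*Proof.* Let $(f_i)$ be the standard basis of $\mathbb R^d$. For a linear map $\psi:\mathbb R^d\to\mathcal W$, put

$$\Omega(\psi)=\Big(\sum_ia(\psi f_i)^Ta(\psi f_i),\ \sum_ib(\psi f_i)b(\psi f_i)^T,\ \|I-\zeta\psi\|^2\Big).$$

We order such triples componentwise and pair them by the trace inner product. The minimization below separates over the vectors $\psi f_i$. Using (11), and then $w=w_0$ in the definition of $H_\Theta$, we get

$$\min_\psi\langle(\Theta_1,\Theta_2,1),\Omega(\psi)\rangle=\operatorname{tr}H_\Theta\le\langle(\Theta_1,\Theta_2,1),(2\alpha,2\beta,t)\rangle.\tag{13}$$

For the weights in (L3), the right side equals $5t$. The minimizer therefore satisfies $\Omega(\psi)\preceq(5K\alpha,5K\beta,5t)$.

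Next we show that some $\psi$ satisfies $\Omega(\psi)\preceq(3\alpha,3\beta,2t)$. The map $\Omega$ is convex for our order, so the triples dominating some $\Omega(\psi)$ form a convex set. Suppose that $(3\alpha,3\beta,2t)$ lies outside this set. Separation gives a nonzero triple $\Lambda$ with

$$\langle\Lambda,\Omega(\psi)\rangle\ge\langle\Lambda,(3\alpha,3\beta,2t)\rangle\quad\text{for all }\psi.$$

Since the set is upward closed, $\Lambda\succeq0$. Apply (13) to a positive multiple of $\Lambda+\delta(I,I,1)$ and let $\delta\downarrow0$. This yields $\langle\Lambda,(\alpha,\beta,t)\rangle\le0$, which is impossible.

In both cases we have found $\psi$ with $\Omega(\psi)\preceq(c\alpha,c\beta,5t)$. Hence $I-\zeta\psi$ has at most $20t$ singular values above $1/2$. Define $\mathcal Z$ and $\sigma$ as in (L4). The inverse appearing there has operator norm at most $2$.

Fix $h\in\mathbb R^K$. Composition with this inverse at most doubles the Frobenius norms of the linear maps $z\mapsto a(\psi z)h$ and $z\mapsto b(\psi z)^Th$. This is (12). $\square$

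Lemmas 8 and 9 lead to our first main result.

**Theorem 10.** *Let the data in Problem 1 be arbitrary, and assume that an $(r,\varepsilon)$-solver exists.*

1. *There is a formula $M$ of length $O(k^4r^5\log^2N)$ with $\operatorname{res}(M)\le69\varepsilon$.*
2. *If the solver is measurable, then with probability at least $1/2$ Algorithm 7 returns a formula of that length with $\operatorname{res}(M)=O(kr\varepsilon)$. It makes $O(k^4r^4\log^2N)$ solver calls and $(kr\log N)^{O(1)}N^3$ further operations.*

*In both statements, all but $O(r)$ terms have a coefficient of rank at most one. If $v=0$, the transposed terms can be omitted. All implied constants are absolute.*

*Proof.* Assume first that (11) holds in every call of Learn, so that (12) is available.

For Step (1), take orthonormal bases $(x_i)$ of $\mathcal X_1$ and $(y_j)$ of $\mathcal Y_1$. Let $\alpha_1,\beta_1$ be the sums in (12) over the $x_i$, and let $\alpha_2,\beta_2$ be the sums over the $y_j$. By (8), (12) and (10),

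$$\begin{aligned}\sum_{i,j}\|L(M_\gamma(x_iy_j^T))-e_\gamma x_iy_j^T\|^2&\le2\operatorname{tr}(\alpha_1\beta_2)+2\operatorname{tr}(\alpha_2\beta_1)\\&\le2\operatorname{tr}\big((\alpha_1+\alpha_2)(\beta_1+\beta_2)\big)\\&\le64c^2\varepsilon^2\|x_0\|^2\|y_0\|^2.\end{aligned}$$

For a call in Step (2), the same three relations give

$$\sum_j\|L(M_\gamma(fy_j^T))-e_\gamma fy_j^T\|^2\le\frac{16c\operatorname{tr}(\alpha\beta)}{\|x_0\|^2}\le32c\,\varepsilon^2\|y_0\|^2.$$

Step (3) is symmetric.

Thus each call contributes at most $64c^2\varepsilon^2\chi$ to the sum of squared residuals. Here $\chi$ is $\|x_0\|^2\|y_0\|^2$, $\|y_0\|^2$ or $\|x_0\|^2$, according to the step. The conditional mean of $\chi$ is $\dim\mathcal X_0\dim\mathcal Y_0$. For each $\gamma$ these means sum to at most $2pq$, and Step (4) contributes at most $pq\varepsilon^2$.

If $\sum\chi\le32pq$ over all four runs, it follows that

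$$\operatorname{res}(M)^2\le(512c^2+1)\varepsilon^2\le(23c\varepsilon)^2.$$

For statement 1, choose each $(x_0,y_0)$ instead of drawing it. We require $x_0,y_0\ne0$, property (11), and that $\chi$ be at most four times its mean. This event has positive probability, so a choice exists. Now use Lemma 9 with $c=3$.

For statement 2, take $c=5K$. There are at most $4N$ calls of Learn, so (11) fails in some call with probability at most $1/4$. By Markov's inequality, $\sum\chi>32pq$ also has probability at most $1/4$.

It remains to count terms. Extend $\sigma|_{\mathcal X}$ and $\sigma|_{\mathcal Y}$ by zero on the orthogonal complements. Each column of the $U$- or $V$-part of $\sigma x$ is a fixed quaternion matrix times $x$, and likewise for $\sigma y$. Hence $\Phi(\sigma x,\sigma y)$ is a sum of at most $4r$ terms of the form (2) in $xy^T$.

In the same way, each block in Steps (2) and (3) gives at most $4r$ terms. Each of them has a coefficient that is the product of a fixed vector with $f$ or $g$. Each basis element in Step (4) gives $r$ terms of that kind. By (4), the total length is $O(rt^2)$.

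The algorithm makes $O(t^2)$ solver calls. Its other work consists of factoring their answers and solving $O(t)$ least squares and singular value problems of order $O(KN)$. This gives the stated cost.

Finally, let $v=0$. Then $a$ depends only on $(U,x)$, and $b$ only on $(V,y)$. So

$$\|L(\Pi(UV'^H))-e_\gamma xy'^T\|=\|a(w)b(w')\|.$$

We may therefore drop $U'V^H$ from $\Phi$. All estimates persist, and no transposed term occurs. $\square$

*Remark 11.* Theorem 10 also holds for real and for complex equations. Restrict $U$ and $V$ to the field in question, run only $\gamma=0$, and take $M=M_0$. Both $L$ and $M_0$ are linear over that field, so the residual is determined by real right-hand sides. With $v=0$ and $P=Q=I$, this covers the classical equation $\sum A_lXB_l=F$.

**Corollary 12.** *For a family of equations with bounded $u+v$, the following are equivalent, where $\varepsilon$ ranges over $(0,1/2]$.*

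1. *Rank-one right-hand sides have reflexive approximate solutions with relative residual at most $\varepsilon$ and rank bounded by a polynomial in $\log(N/\varepsilon)$.*
2. *There are formulas of length bounded by a polynomial in $\log(N/\varepsilon)$ with $\|L(M(F))-F\|\le\varepsilon\|F\|$ for all $F$.*

*For such a formula, the iteration $X\leftarrow X+M(F-L(X))$ multiplies the residual norm by at most $\varepsilon$ in each step.*

*Proof.* For one direction, apply Theorem 10 with accuracy $\varepsilon/(138\sqrt{pq})$ and use (3). Conversely, by Lemma 4 a formula of length $R$ maps rank-one matrices to matrices of rank at most $4R$. In the iteration, the residual is multiplied by $I-LM$. $\square$

## 4. The Solution of Problem 2

In this section $p=q$, and we consider two cases.

**(a)** The size $n$ is even, $\operatorname{tr}P=\operatorname{tr}Q=0$, and $u+4v\ge3$. Put $\theta=u+4v$.

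**(b)** $P=Q=I$ and $u+v\ge5$. Put

$$\theta=\min\Big\{\frac{u+4v}2,\ \frac{4(u+v)}5,\ \frac{4u+v}2\Big\}.$$

"Almost all data" refers to Lebesgue measure on the coefficients and, in case (a), to the unitarily invariant measure on $P$ and $Q$.

Let $\Delta=n-\theta p$. Let $\ell$ be the least length of an exact formula. Let $r_*$ be the least rank of a reflexive solution of $L(X)=E_{11}$, where $E_{11}$ is the first matrix unit. An empty minimum is infinite. Clearly $r_*\le\ell$.

We first describe a cancellation scheme. Let $G_c,H_c$ $(1\le c\le m)$ be real-linear maps, and let $Z\in GL_{3r}(\mathbb R)$. For unknown vectors $x_i,y_i$ $(1\le i\le r)$, put

$$g_j=\sum_{c\le3,\ i\le r}Z_{j,(c,i)}G_cx_i,\qquad h_j=\sum_{c\le3,\ i\le r}(Z^{-T})_{j,(c,i)}H_cy_i.$$

Given an index $d$ and a partition $\{4,\dots,m\}=I_1\cup I_2$, define

$$\Gamma(x)=\big((g_j)_{j\le d},\,(G_cx_i)_{c\in I_1,\,i\le r}\big),\qquad\Gamma'(y)=\big((h_j)_{j\ge d},\,(H_cy_i)_{c\in I_2,\,i\le r}\big).\tag{14}$$

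The proof of the next lemma uses two ideas from quiver theory: a balanced inner product certifies semistability [16], and semistability controls generic ranks [17].

**Lemma 13.** *Let $m\ge3$, and let $\xi,\eta\ge1$ be real with $\xi+\eta=m$. Assume that*

$$n_1\ge(\xi+1/r)p_1+r,\qquad n_2\ge(\eta+1/r)p_2+r.$$

*Then there are $Z,d,I_1,I_2$ and matrices $G_c\in\mathbb R^{p_1\times n_1}$, $H_c\in\mathbb R^{p_2\times n_2}$ for which both maps (14) are onto.*

*Proof.* Choose the partition so that $\xi'=\xi-|I_1|$ lies in $[1,2]$. Put $d=\max\{r+1,\lceil\xi'r\rceil\}$ and $d'=3r+1-d$. Then $r\le d,d'\le2r$, and

$$\lambda:=d/r+|I_1|\le\xi+1/r,\qquad d'/r+|I_2|\le\eta+1/r.$$

The matrices $Z$ for which $\Gamma$ can be made onto form a Zariski open subset of $GL_{3r}(\mathbb R)$. The same holds for $\Gamma'$. It suffices to show that each set is nonempty, and by symmetry we treat only $\Gamma$.

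For $j\le d$ and $i\le r$, let $w_{ji}$ be the length of $[j-1,j]\cap[(i-1)d/r,\,id/r]$. The row sums are $1$ and the column sums are $d/r$. The bipartite graph of positive entries has maximum degree at most $3$. By König's theorem it has a proper edge colouring $c(j,i)\in\{1,2,3\}$.

Let $z_j$ have the entry $\sqrt{w_{ji}}$ at position $(c(j,i),i)$ for each edge $(j,i)$, and zeros elsewhere. These vectors have disjoint supports and are orthonormal. Take them as the first $d$ rows of $Z$.

Let $\mathcal S\subseteq\mathbb R^m\otimes\mathbb R^r$ be spanned by the $z_j$ and the coordinate vectors $(c,i)$ with $c\in I_1$. Let $R$ be the orthogonal projection onto a subspace $\mathcal N\subseteq\mathbb R^r$. The colours within each $z_j$ are distinct, so

$$\dim\big(\mathcal S\cap(\mathbb R^m\otimes\mathcal N)\big)\le\sum_jz_j^T(I\otimes R)z_j+|I_1|\operatorname{tr}R=\lambda\dim\mathcal N.\tag{15}$$

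Let $G$ be the stack of the $G_c$. If $\Gamma$ is not onto, then some nonzero $\Xi\in\mathcal S\otimes\mathbb R^{p_1}$, read as an $mp_1\times r$ matrix, satisfies $G^T\Xi=0$.

If $\Xi$ has rank $s$, this imposes $n_1s$ independent conditions on $G$. Apply (15) to the row space of $\Xi$. It shows that the possible $\Xi$ of rank $s$ form a set of dimension at most

$$s(r-s)+\lambda sp_1<n_1s.$$

By Lemma 6, $\Gamma$ is onto for almost all $G$. $\square$

**Lemma 14.** *In cases (a) and (b), if $\Delta\ge16\sqrt p$, then $\ell\le64\lceil8p/\Delta\rceil$ for almost all data.*

*Proof.* Put $r=\lceil8p/\Delta\rceil$. Then $p/r\le\Delta/8$ and $r\le\Delta/8$. These bounds give the size hypotheses of Lemma 13 in each application below.

We will exhibit a real-bilinear map $X(x,y)$ with reflexive values such that

$$L(X(x,y))=\sum_{c=1}^m\mathcal B_c(G_cx,H_cy).$$

Here each $\mathcal B_c(g,h)$ is one of $gh^H$, $hg^H$, $gh^T$, $hg^T$. After renumbering, the first three of them will coincide.

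Suppose that both maps (14) are onto. Given $g,h\in\mathbb H^p$, solve $g_d=g$ and $h_d=h$ with all other components of (14) equal to zero. The $x_i$ can be taken real-linear in $g$, and the $y_i$ real-linear in $h$. Since $Z$ is real,

$$L\Big(\sum_iX(x_i,y_i)\Big)=\sum_{j=1}^{3r}\mathcal B_1(g_j,h_j)=\mathcal B_1(g,h).$$

For real vectors $f,f'$, the matrix $e_\gamma ff'^T$ equals $\mathcal B_1(e_\gamma f,f')$ or $\mathcal B_1(f',e_\gamma f)$. Each $X(x,y)$ below is a column times a row, so we obtain maps $M_\gamma$ with $r$ terms. By (4), they give an exact formula of length $16r$.

The maps (14) depend polynomially on the parameters. It therefore suffices to make each of them onto for one choice of parameters.

*Case (a).* Let $S,T\in\mathbb H^{n\times n/2}$ span the $+1$ eigenspaces of $P,Q$. Independent Gaussian $S,T$ induce the invariant measure, so we may use them as parameters. Take $X(x,y)=(Sx)(Ty)^H$.

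By (5) there are $m=k$ terms, with maps $G_cS$ and $H_cT$. Three terms have the same type, since $v\ge1$ or $u\ge3$.

Because $n\ge kp$, we can place the blocks $A_l=I_p$ and $D_s^H=[e_0I_p,\dots,e_3I_p]$ in disjoint columns, with zeros elsewhere. By (6), the stack of the $G_c$ then has full row rank. So the $G_cS$ can be prescribed arbitrarily, and the same holds for the $H_cT$.

Prescribe the real matrices of Lemma 13 with $\xi=\eta=k/2$, $n_1=n_2=n/2$ and $p_1=p_2=p$. Real matrices act separately on the four components, so both maps are onto.

*Case (b) with $u\ge4v$.* Here $\theta=(u+4v)/2$ and $u\ge4$. Fix the $C_s$ and $D_s$. Restrict $x$ and $y$ in (5) to quaternion subspaces of dimension $n-2vp$, chosen so that $2v$ of the last $4v$ terms vanish through $x$ and the others through $y$.

There remain $m=u$ terms with unrestricted coefficients. Specialize them to the real matrices of Lemma 13, with $\xi=\eta=u/2$ and $n_1=n_2=n-2vp$.

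*Case (b) with $v\ge4u$.* Apply the preceding case to the unknown $X^T$. By (4), transposing the maps $M_\gamma$ multiplies their length by at most four.

*Case (b) in the remaining range.* Here $\theta=4m/5$ with $m=u+v\ge5$. Take $X(x,y)=xy^T$ with $x\in\mathbb H^n$ and *real* $y$. The terms are $(A_lx)(y^TB_l)$ and $(C_sy)(x^TD_s)$, and three of them have the same type.

The maps applied to $y$ are arbitrary real-linear maps $\mathbb R^n\to\mathbb R^{4p}$. For the maps applied to $x$, specialize $A_l$ and $D_s$ to real matrices. Lemma 13 applies with $\xi=4m/5$, $\eta=m/5$, $n_1=n_2=n$, $p_1=p$ and $p_2=4p$. $\square$

The next lemma shows that no other construction does better.

**Lemma 15.** *Put $c_0=36+(k+1)^2$. In cases (a) and (b), the following holds for almost all data. If $L(X)=E_{11}$ has a reflexive solution of rank $r$, then*

$$4p\le\Delta\,\omega+c_0r^2\quad\text{for some }\omega\in[r/4,\,8r].\tag{16}$$

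*Proof.* Fix the integers $r,r',\rho,\rho'$ of Lemma 4. A matrix $X$ with these invariants is determined by two real subspaces and a $\rho\times\rho'$ quaternion matrix. Such matrices therefore form a set of dimension at most

$$\rho(n-\rho)+\rho'(n-\rho')+4\rho\rho'\le n(\rho+\rho')+32r^2.$$

Choose rank factorizations $X=YW$ and $X^T=Y'W'$ semialgebraically, for instance by selecting pivot columns. Put $R=ur+vr'\le kr$ and

$$\mathcal A=[A_1Y,\dots,A_uY,C_1Y',\dots,C_vY'].$$

Let $\mathcal B$ be the corresponding stack of the matrices $WB_l$ and $W'D_s$. Then $L(X)=\mathcal A\mathcal B$. For fixed $X$, the linear map from the coefficients to $(\mathcal A,\mathcal B)\in\mathbb H^{p\times R}\times\mathbb H^{R\times p}$ is onto.

Write $E_{11}=ff^T$. If $L(X)=E_{11}$, then the null space $\mathcal N\subseteq\mathbb H^{R+1}$ of $[\mathcal A,f]$ satisfies

$$[\mathcal A,f]\,z=0\quad(z\in\mathcal N),\qquad z^H\begin{bmatrix}\mathcal B\\-f^T\end{bmatrix}=0\quad(z\in\mathcal N^\perp).\tag{17}$$

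The subspace $\mathcal N$ ranges over Grassmannians of real dimension at most $(R+1)^2$.

Now fix $X$ and $\mathcal N$. If (17) is solvable, the last unit vector lies in neither $\mathcal N$ nor $\mathcal N^\perp$. So deleting the last coordinate is injective on both spaces. Hence (17) imposes exactly $4p(R+1)$ independent real affine conditions on the coefficients.

In case (b), Lemma 6 shows that for almost all data every solution satisfies

$$4p(R+1)\le n\omega+c_0r^2,\qquad\omega=\rho+\rho'.$$

We claim that $4R\ge\theta\omega$. Suppose that $r\le r'\le4r$. The linear inequality $4(ur+vr')\ge\theta(4r+r')$ holds at $(r,r')=(1,1)$ and $(1,4)$, by the definition of $\theta$. It therefore holds on the whole cone, and $\omega\le4r+r'$ by Lemma 4. The range $r'\le r\le4r'$ is symmetric. This proves (16) in case (b).

In case (a), the column spaces of $X$ and $X^H$ must also be invariant under $P$ and $Q$, respectively. Trace-free reflections form a manifold of dimension $n^2$. Those that preserve a given $r$-dimensional subspace, with signature $(r_+,r_-)$ on it, form a set of dimension

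$$4r_+r_-+4(n/2-r_+)(n/2-r_-)\le n^2-2nr+2r^2.$$

The two reflections therefore add at least $4nr-4r^2$ to the codimension. Lemmas 6 and 4 give

$$4p(R+1)\le n(\rho+\rho'-4r)+c_0r^2\le nr'+c_0r^2.$$

Since $4R\ge(u+4v)r'$, we obtain (16) with $\omega=r'$. $\square$

**Theorem 16.** *In cases (a) and (b) there is $c_1>0$, depending only on $u$ and $v$, such that for almost all data*

$$\begin{aligned}c_1\,p/\Delta\le r_*&\le\ell\le64\lceil8p/\Delta\rceil&&\text{if }\Delta\ge16\sqrt p,\\c_1(\sqrt p+|\Delta|)\le r_*&\le\ell&&\text{if }\Delta<16\sqrt p.\end{aligned}$$

*In particular, for a fixed ratio $n/p$, the length $\ell$ stays bounded as $p\to\infty$ if and only if $n/p>\theta$. If $n/p<\theta$, it grows at least linearly in $p$.*

*Proof.* The upper bound is Lemma 14. For the lower bounds we may assume that $r_*$ is finite.

If $\Delta>0$, then (16) gives $r_*\ge\min\{p/(4\Delta),\sqrt{2p/c_0}\}$. If $\Delta\le0$, it gives $c_0r_*^2\ge4p+|\Delta|r_*/4$. These inequalities imply both lower bounds. $\square$

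The obstruction also applies to nonlinear expressions, including the generalized-inverse formulas customary in this subject.

**Corollary 17.** *In cases (a) and (b), let $n\le\theta p$. Consider a straight-line program that starts from $F$ and arbitrary matrices independent of $F$. Its operations are sums, products, transposes, conjugate transposes and Moore–Penrose inverses. For almost all data, any such program that returns a reflexive solution for every $F$ has at least $\log_4(c_1\sqrt p)$ operations.*

*Proof.* Run the program on $F=E_{11}$ and on $F=0$. Track the largest rank of a difference between corresponding intermediate results. Initially it is $1$.

A sum or product at most doubles it, and a conjugate transpose preserves it. A transpose multiplies it by at most four, by Lemma 4. A Moore–Penrose inverse at most triples it, by Wedin's identity [18], which carries over to $\mathbb H$ through $\phi$. With $E=B-A$, that identity reads

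$$B^+-A^+=-B^+EA^++B^+B^{+H}E^H(I-AA^+)+(I-B^+B)E^HA^{+H}A^+.$$

After $s$ operations, the difference of the two outputs is a reflexive solution for $E_{11}$ of rank at most $4^s$. Theorem 16 completes the proof. $\square$

*Remark 18.* These lower bounds are not caused by inconsistency. Let $n\ge2p$ in case (a), or $n\ge p$ in case (b). Take $P=Q$ diagonal with leading block $I_p$. Let one term extract the leading $p\times p$ block, and let the other terms vanish. Then $L\Pi$ is onto. The data form a connected analytic manifold, so $L\Pi$ is onto for almost all data.

## 5. Examples

We give two consequences of the preceding section. All size ratios are fixed, and the sizes tend to infinity.

*Example 19.* Take generic coefficients and generic trace-free reflections, with $n\ge2p$. Let $S,T$ span the $+1$ eigenspaces of $P,Q$. The equation $AXB=F$ has the one-term reflexive solution

$$X=S(AS)^+F(T^HB)^+T^H.$$

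The equation $CX^TD=F$ is also consistent for every $F$, by Remark 18. However, it has an exact formula of bounded length only when $n>4p$. For $2p\le n<4p$, every reflexive solution with $F=E_{11}$ has rank proportional to $n$.

For $u=v=2$, the numbers of terms in the numerical examples of [4], the threshold is $n=10p$.

*Example 20.* Consider the generic real equation $\sum_{l=1}^uA_lXB_l=F$ with $u\ge3$. Let $X$ be $n_1\times n_2$ and $F$ be $p_1\times p_2$, where $n_i>p_i$. It has exact formulas of bounded length if and only if

$$n_1/p_1+n_2/p_2>u.$$

If this inequality holds, choose $\xi,\eta\ge1$ with $\xi+\eta=u$, $\xi<n_1/p_1$ and $\eta<n_2/p_2$. Lemma 13 applies with a fixed $r$ and all large sizes. The cancellation in the proof of Lemma 14 then gives a formula with $r$ terms.

Conversely, suppose that $X=YW$ has rank $r$ and solves the equation for $E_{11}$. Count the two halves of (17) separately over $\mathbb R$, with parameters $(Y,\mathcal N)$ and $(W,\mathcal N)$. With $d=\dim\mathcal N$, Lemma 6 gives

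$$p_1d\le n_1r+(ur+1)^2,\qquad p_2(ur+1-d)\le n_2r+(ur+1)^2.$$

If $n_1/p_1+n_2/p_2\le u$, these imply $1\le(ur+1)^2(1/p_1+1/p_2)$. Hence $r$ is unbounded.

## 6. Conclusions

For arbitrary data, low-rank approximate solvability of (1) for rank-one right-hand sides implies the existence of a short approximate solution formula. The formula can be recovered from few calls to a low-rank solver, and none of the bounds involves a condition number.

For generic data with a square right-hand side, we have found the size ratio above which exact formulas of bounded length exist, and the order of their length. The ratio is $u+4v$ for trace-free reflections when $u+4v\ge3$. For $P=Q=I$ and $u+v\ge5$, it is the minimum of three linear functions of $u$ and $v$.

Algorithm 7 requires a low-rank solver as input and has been analysed only in exact arithmetic. Theorem 16 concerns exact formulas, and it does not cover $p\ne q$ or other signatures of $P$ and $Q$.
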